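# Stabilizing Kelly Cache Networks: A Tight $\sqrt{\log n}$ Law for Name-Based Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Kelly cache network, the placement of objects determines whether the queues are stable. Mahdian, Moharrer, Ioannidis, and Yeh asked whether the set of stabilizable demands can be approximated. We determine how much extra storage a polynomial-time algorithm needs for this. Suppose that the network has $n$ nodes, that its smallest cache holds $c$ objects, and that routing is *name-based*: the next hop depends only on the current node and the requested object. For every fixed $\beta>1$, we give a deterministic algorithm that uses links $\beta$ times faster and caches $O(1+\sqrt{(\log n)/c})$ times larger. It stabilizes every stabilizable demand, and its mean delay is at most the optimal mean delay of the original network. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$, this storage factor is optimal up to a constant, for every fixed $\beta>1$ and even on minimum-hop routes. If, in addition, all caches exceed a suitable multiple of $\log n$, a constant storage factor $\alpha$ suffices when $1/\alpha+1/\beta<1$, and the problem is NP-hard when $1/\alpha+1/\beta>1$.

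## I. Introduction

A Kelly cache network [1] is a multi-class queuing network [2] whose nodes can store objects. A request travels along a given path until it meets a copy of its object, and the copy returns through the queues of that path. The designer chooses what each cache stores. The first goal is to keep all queues stable, and the second is to make delay small.

Mahdian et al. [1] assume that a stable placement $\mathbf x_0$ is given. Among placements that extend it, they approximate the best *gain* $C(\mathbf x_0)-C(\mathbf x)$ within a factor arbitrarily close to $1-1/e$, where $C$ is a cost such as delay. This gives no multiplicative bound on the delay itself, since $C(\mathbf x_0)$ can be arbitrarily large near instability. Nor does it help to find $\mathbf x_0$ when the network is overloaded without caching. They leave open whether the stability region is NP-hard to recognize, and whether it can be approximated.

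We answer both questions, and we treat the cost itself in place of the gain. An algorithm may enlarge caches by a factor $\alpha$ and speed up links by a factor $\beta$. It must then do as well as the best placement in the original network. Our main results concern name-based routing on an arbitrary graph, which is what a forwarding table with one next hop per object produces. With $n$ nodes and smallest cache size $c$, our contributions are as follows.

- For every fixed $\beta>1$, the factor $\alpha=O(1+\sqrt{(\log n)/c})$ suffices to attain stability and the *optimal cost*, for all efficiently computable convex non-decreasing link costs (Theorem 1). The algorithm is deterministic and needs no initial stable placement.
- *This factor is necessary*, up to a constant, even for stability alone, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$. For caches of constant size, no constants $\alpha,\beta$ suffice unless $\mathrm P=\mathrm{NP}$ (Theorem 2 and Corollary 1).
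- For caches larger than a suitable multiple of $\log n$, the curve $1/\alpha+1/\beta=1$ separates the tractable pairs $(\alpha,\beta)$ from the NP-hard ones (Theorem 3).

Thus, to compete in polynomial time with caches of size $c$, one needs caches of size
$$\Theta\big(c+\sqrt{c\log n}\big).$$
For comparison, standard arguments show that arbitrary paths require a logarithmic factor, even when caches are large (Proposition 1). Our main technical contribution is the lower bound, whose reduction must lose no more than a constant factor in $\log n$.

Sec. II discusses earlier work, and Sec. III defines the problem. Sec. IV presents the algorithm and Sec. V the lower bound. Sec. VI treats large caches and arbitrary paths, and Sec. VII concludes. Proofs are in the appendices.

## II. Related Work

Shanmugam et al. [3] and Ioannidis and Yeh [4] obtain a $1-1/e$ approximation of the caching gain under linear costs, and Mahdian et al. [1] extend this to queuing costs. We use the truncated-sum relaxation of [3], [4], but apply it to each load and not to the gain. Exact optimization is already NP-hard in [3]. The issue here is how much augmentation the hardness survives. Baev et al. [9] approximate the cost itself, in a metric model where requests go to the nearest copy and links have no capacities.

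Later work approaches stability by changing the problem. Kamran et al. [5] let the algorithm reduce the admitted demand. Li and Ioannidis [7] use queues that merge identical responses. Li et al. [6] add link capacities to joint routing and caching, and give a primal-dual heuristic with a guarantee on its primal steps. The earlier VIP framework [8] is throughput optimal for a virtual system with dynamic caching and forwarding. To our knowledge, neither side of the $\sqrt{\log n}$ bound was known.

The combinatorial core of our problem is to hit paths in many rooted trees, where each budget is shared by at most one node of each tree. This is a case of sparse hitting set [10]. A close relative is fire containment on trees, where the budgets are the levels of one tree. That problem has an $O(\log^* n)$ approximation [11], and indeed a constant one [12].

We borrow several techniques. The algorithm uses filtering [13], the standard rounding of a tree by a randomly shifted grid, rounding with alteration [14], and pessimistic estimators [15]. The lower bound uses pairwise inconsistent provers, following Feige [16]. It stacks many copies of a proof system, as Chuzhoy and Naor [17] do for congestion and scheduling. Its basic gadget unrolls the paging adversary of Sleator and Tarjan [18], who requests what the cache lacks, into a static network. The curve in Theorem 3 also has the form of their paging bound.

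## III. Model

### A. Kelly Cache Networks

**Network and requests.** We use the model of [1]. The network is a symmetric directed graph $G(V,E)$ with $n=|V|\ge2$. Objects have equal size and form a catalog $\mathcal C$. Node $v$ can store $c_v\in\{0,\dots,|\mathcal C|\}$ objects. A *cache* is a node with $c_v>0$, and $c$ is the smallest capacity of a cache. A placement is a vector $\mathbf x\in\{0,1\}^{V\times\mathcal C}$. We write $\mathcal D$ for the set of placements with $\sum_i x_{vi}\le c_v$ for all $v$.

A request $r\in\mathcal R$ has an object $i^r$, a Poisson rate $\lambda^r$, and a simple path $p^r$. The path ends at a server that holds $i^r$ permanently, and it contains no other such server. The first node on the path that has the object sends it back along the reverse path. Responses on edge $e$ pass through an M/M/1 queue of rate $\mu_e$. All data are rational, and $\log$ is to base 2.

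**Loads and stability.** For $e=(u,v)$, let $\mathcal R_e$ be the set of requests whose path contains $(v,u)$. For $r\in\mathcal R_e$, the *prefix* $P_{r,e}$ is the part of $p^r$ from its source to $v$, inclusive. A placement *hits* this prefix if one of its nodes stores $i^r$. The load of $e$ is
$$\rho_e(\mathbf x)=\frac1{\mu_e}\sum_{r\in\mathcal R_e}\lambda^r\prod_{w\in P_{r,e}}(1-x_{wi^r}).$$
The network is stable if and only if all loads are below 1. The *stability region* $\Lambda$ is the set of rate vectors $\boldsymbol\lambda$ for which some $\mathbf x\in\mathcal D$ is stable.

**Name-based routing.** Routing is *name-based* if any two requests for the same object that leave a node leave it by the same edge. The paths of each object then form a forest rooted at its servers. The forests of different objects can be unrelated.

### B. Cache Optimization

For $\boldsymbol\lambda\in\Lambda$, problem MinCost of [1] asks for
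$$\mathrm{OPT}=\min\Big\{\sum_{e}C_e(\rho_e(\mathbf x)):\ \mathbf x\in\mathcal D,\ \rho_e(\mathbf x)<1\text{ for all }e\Big\}.$$

**Assumption 1.** Each $C_e:[0,1)\to\mathbb R_+$ is convex and non-decreasing. At rational points it has rational values, computable in polynomial time.

Examples are linear costs and the expected queue size $\rho/(1-\rho)$. By Little's law, the latter also covers the mean delay.

**Augmentation.** Let $\alpha,\beta\ge1$, with $\beta$ rational. An algorithm is *$(\alpha,\beta)$-stabilizing* if, whenever $\boldsymbol\lambda\in\Lambda$, it returns a placement with
$$\sum_i x_{vi}\le\alpha c_v\quad\text{for all }v,\qquad \rho_e(\mathbf x)<\beta\quad\text{for all }e. \tag{1}$$
It is *$(\alpha,\beta)$-optimal* if also $\sum_eC_e(\rho_e(\mathbf x)/\beta)\le\mathrm{OPT}$. Here $\rho_e/\beta$ is the load once links are $\beta$ times faster. Let $\Lambda_{\alpha,\beta}$ be the set of rate vectors for which some placement satisfies (1).

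## IV. The Sample-and-Repair Algorithm

**Theorem 1.** *Fix $\beta>1$ and let $\varepsilon=1-1/\beta$. Under name-based routing and Assumption 1, there is a deterministic polynomial-time $(\alpha,\beta)$-optimal algorithm with*
$$\alpha=O\Big(\frac1\varepsilon+\sqrt{\frac{\log n}{\varepsilon c}}\Big).$$
*Moreover, $\Lambda\subseteq\bar\Lambda\subseteq\Lambda_{\alpha,\beta}$ for a set $\bar\Lambda$ whose membership problem is a linear program.*

The factor $\alpha$ does not depend on the number of objects or requests.

### A. From Queues to Heavy Prefixes

Let $\tilde{\mathcal D}=\{\mathbf y\in[0,1]^{V\times\mathcal C}:\sum_iy_{vi}\le c_v\text{ for all }v\}$, and define
$$\bar\rho_e(\mathbf y)=\frac1{\mu_e}\sum_{r\in\mathcal R_e}\lambda^r\Big(1-\sum_{w\in P_{r,e}}y_{wi^r}\Big)^+ .$$
This function is convex and equals $\rho_e$ on placements. Let $\bar\Lambda\supseteq\Lambda$ be the set of rate vectors for which some $\mathbf y\in\tilde{\mathcal D}$ has $\bar\rho_e(\mathbf y)\le1$ for all $e$.

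Given *masses* $z_{vi}\ge0$, call $P_{r,e}$ *heavy* if $\sum_{w\in P_{r,e}}z_{wi^r}\ge1$.

**Lemma 1.** *Fix rationals $\beta>\beta'>1$, and put $\theta=1-1/\beta'$ and $b_v=c_v/\theta$. For any routing and any $\boldsymbol\lambda\in\bar\Lambda$, one can compute in polynomial time masses with $\sum_iz_{vi}\le b_v$ for all $v$ and the following property. Every placement $\mathbf x$ that hits all heavy prefixes has $\rho_e(\mathbf x)<\beta$ for all $e$. If $\boldsymbol\lambda\in\Lambda$, it also has $\sum_eC_e(\rho_e(\mathbf x)/\beta)\le\mathrm{OPT}$.*

The proof is in Appendix A.

### B. Hitting the Heavy Prefixes

Assume name-based routing. If $v$ lies on a path of object $i$, there is a unique route for $i$ from $v$ to a server. Let $H_i(v)$ be the sum of $z_{wi}$ over this route, including $v$, and put
$$I_{vi}=\big(H_i(v)-z_{vi},\,H_i(v)\big].$$
Along a route, these intervals are disjoint and consecutive. The *window* $B_{vi}$ is the shortest initial segment of the route from $v$ that has mass at least $1/2$, if there is one.

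Let $b$ be the smallest positive $b_v$. Let $h$ be the smallest integer with $h\ge6$ and $h^2b\ge4\lceil\log n\rceil$, and put $t_v=\lceil hb_v\rceil$.

> **Algorithm 1 (Sample-and-Repair).**
> 1. *Sample.* Each cache $v$ makes $t_v$ independent draws and stores the results. A draw gives object $i$ with probability $z_{vi}/b_v$, and nothing with the remaining probability.
> 2. *Mark.* Each object $i$ gets an independent uniform offset $\xi_i\in[0,1/2)$. Node $v$ is *marked* for $i$ if $I_{vi}$ meets $\xi_i+\frac12\mathbb Z$.
> 3. *Repair.* Node $v$ also stores $i$ if it is marked for $i$, the window $B_{vi}$ exists, and no node of the window drew $i$.

**Lemma 2.** *Algorithm 1 always hits every heavy prefix. Its random choices can be fixed in deterministic polynomial time so that every node $v$ stores at most $2t_v$ objects.*

The proof is in Appendix B. To see where the square root comes from, take $b_v=1$. Sampling uses $h$ slots and lowers the probability of each repair by a factor $e^{-h/2}$. Repairs of different objects are not positively correlated, so $h$ repairs at one node have probability at most $e^{-h^2/2}$. This is below $1/n$ already for some $h=O(\sqrt{\log n})$.

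*Proof of Theorem 1.* Apply Lemmas 1 and 2 with $\beta'=(1+\beta)/2$, so that $\theta\ge\varepsilon/2$. Then $2t_v\le4hc_v/\theta$ and $h=O(1+\sqrt{\theta(\log n)/c})$. The resulting placement satisfies (1) for every $\boldsymbol\lambda\in\bar\Lambda$. ∎

## V. A Matching Lower Bound

**Theorem 2.** *Given a 3-CNF formula $\psi$ of length $N\ge2$ and integers $k\ge c\ge1$, one can construct a cache network deterministically in time $2^{O(k^2/c)}N^{O(k^{1/5})}$ with the following properties. Every cache has capacity $c$, every object has its own server, routing is name-based, and all paths are minimum-hop paths. Moreover:*

1. *If $\psi$ is satisfiable, there is a placement in $\mathcal D$ under which no request reaches a server.*
2. *If $\psi$ is unsatisfiable, then some request reaches a server under every placement that stores at most $k$ objects in each cache and none elsewhere.*

**Corollary 1.** *There is an absolute constant $\gamma>0$ such that the following hold for every fixed $\beta\ge1$, under name-based routing along minimum-hop paths.*

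1. *Deciding whether $\boldsymbol\lambda\in\Lambda$ is NP-complete. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(\alpha,\beta)$-stabilizing algorithm with constant $\alpha$, even if all caches have the same fixed capacity.*
2. *Let $c(n)$ be an integer function, computable in polynomial time, with $1\le c(n)\le\gamma^2\log n$ for large $n$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$, there is no polynomial-time $(\gamma\sqrt{(\log n)/c(n)},\beta)$-stabilizing algorithm for networks whose caches all have capacity $c(n)$.*

For larger $c$, the factor in Theorem 1 is already constant. The proofs are in Appendices C and D. We outline the construction here.

**A network that guesses the placement.** Take $D=\Theta(k)$ objects and a tree of caches. Each branch leaving a cache is a guess of its contents, and routes all *other* objects through that cache. For any placement, the branch of correct guesses contains no useful copy. A tree of depth $\Theta(D/c)$ has size $2^{O(k^2/c)}$, which is the relation between $k$ and $n$ that we need. However, this network defeats every placement, so it proves no hardness.

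**Hiding a placement.** We build one such tree for each variable of a Label Cover instance. Each label encodes a pseudorandom caching schedule, and a sequence of guesses can defeat only a short list of labels. We split the objects into groups and send the groups through the trees of related variables. A combination of branches is kept only if their lists are pairwise inconsistent. If $\psi$ is unsatisfiable, some combination of correct guesses is always kept. If $\psi$ is satisfiable, the schedule of the true labeling is defeated in at most one group.

**Keeping the depth.** We repeat this for many rounds, until at most $c$ requested objects remain unserved in the satisfiable case. The total number of steps, summed over groups, must remain $O(D/c)$. The difficulty is that the guesses may shield any $k$ objects in each step. In a first phase, an object gains caching priority as it advances, at a rate that keeps a potential function bounded. A second, cheaper phase isolates a single object.

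## VI. Large Caches and Arbitrary Paths

For large caches, the trade-off between storage and bandwidth can be located exactly.

**Theorem 3.** *Fix $\alpha,\beta\ge1$, and assume name-based routing and Assumption 1.*

1. *If $1/\alpha+1/\beta<1$, there are a constant $K$ and a deterministic polynomial-time $(\alpha,\beta)$-optimal algorithm for networks with $c\ge K\log n$.*
2. *If $1/\alpha+1/\beta>1$, there is $\delta>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm is $(\alpha,\beta)$-stabilizing on networks with $c\ge n^\delta$.*

The next statement is a routine consequence of known results on set cover. It shows that Theorems 1 and 3 need their routing assumption.

**Proposition 1.** *Fix $\beta>1$ and allow arbitrary paths. Under Assumption 1, there is a deterministic polynomial-time $(\alpha,\beta)$-optimal algorithm with $\alpha=O(\log(n|\mathcal R|))$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm is $(\gamma'\log(n|\mathcal R|),\beta)$-stabilizing, where $\gamma'>0$ is an absolute constant.*

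Both are proved in Appendix E.

## VII. Conclusions

Under name-based routing and any fixed speedup $\beta>1$, caches of size $O(c+\sqrt{c\log n})$ suffice to match the optimal delay in polynomial time. Under the stated complexity assumption, stability alone requires as much.

Several questions remain. The lower bound is asymptotic, and its constant is very small. It uses ties between minimum-hop paths, so unique shortest paths may allow a smaller factor. We do not know whether $\mathrm P\ne\mathrm{NP}$ alone gives the $\sqrt{\log n}$ bound, or what happens on the curve $1/\alpha+1/\beta=1$. Our algorithm is also centralized, and a distributed version would be of interest.

## Appendix A. Proof of Lemma 1

Put $\eta=\beta/\beta'>1$. Let $\rho_0$ be the minimum of $1/2$ and all positive ratios $\lambda^r/\mu_e$. Under any placement, every load is either 0 or at least $\rho_0$.

Take the grid consisting of $0$, $1$, and the points $\rho_0\eta^j<1$ with $j\ge0$. It has polynomial size. Let $\hat C_e:[0,1]\to\mathbb R_+$ interpolate $\rho\mapsto C_e(\rho/\eta)$ linearly between grid points. Then $\hat C_e$ is convex and non-decreasing, and
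$$\hat C_e(\rho)\ge C_e(\rho/\eta)\ \text{ on }[0,1],\qquad \hat C_e(\rho)\le C_e(\rho)\ \text{ on }\{0\}\cup[\rho_0,1).$$
The first inequality is convexity. The second holds because the least grid point that is at least $\rho$ is at most $\eta\rho$.

Minimize $\sum_e\hat C_e(\bar\rho_e(\mathbf y))$ over $\mathbf y\in\tilde{\mathcal D}$, subject to $\bar\rho_e(\mathbf y)\le1$ for all $e$. This can be written as a linear program of polynomial size. It is feasible for $\boldsymbol\lambda\in\bar\Lambda$, and its value is at most OPT for $\boldsymbol\lambda\in\Lambda$. Let $\mathbf y$ be an optimal solution, and set $\mathbf z=\mathbf y/\theta$.

Suppose $\mathbf x$ hits all heavy prefixes. A prefix missed by $\mathbf x$ has $1-\sum_w y_{wi^r}>1-\theta=1/\beta'$. Hence $\rho_e(\mathbf x)\le\beta'\bar\rho_e(\mathbf y)<\beta$, and
$$C_e(\rho_e(\mathbf x)/\beta)\le C_e(\bar\rho_e(\mathbf y)/\eta)\le\hat C_e(\bar\rho_e(\mathbf y)).$$
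Summing over $e$ completes the proof. ∎

## Appendix B. Proof of Lemma 2

**Coverage.** Let $P$ be a heavy prefix for object $i$, with mass $z(P)\ge1$. Let $H$ be the value of $H_i$ at its source. The intervals of the nodes of $P$ partition $(H-z(P),H]$. Some point of $\xi_i+\frac12\mathbb Z$ lies in $(H-\frac12,H]$, and this point marks a node $v\in P$.

The part of $P$ from $v$ onward has mass $H_i(v)-(H-z(P))>1/2$. So $B_{vi}$ exists and lies in $P$. Either a node of $B_{vi}$ drew $i$, or $v$ repairs $i$. In both cases $P$ is hit.

**Storage.** A node with $b_v=0$ makes no draws and is never marked. For the caches, we fix the offsets and draws one at a time. Let $p_{vi}$ be the probability that $v$ repairs $i$, conditioned on the choices fixed so far. Define
$$\Psi=\sum_{v:\,b_v>0}\ \sum_{J\subseteq\mathcal C,\ |J|=t_v}\ \prod_{i\in J}p_{vi}.$$
If $B_{vi}$ does not exist, then $p_{vi}=0$. Otherwise, initially,
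$$p_{vi}\le2z_{vi}\prod_{w\in B_{vi},\,b_w>0}\Big(1-\frac{z_{wi}}{b_w}\Big)^{t_w}\le2z_{vi}e^{-h/2}.$$
Since $t_v\ge hb_v\ge2eb_v$, the initial contribution of $v$ to $\Psi$ is at most
$$\frac{(2b_ve^{-h/2})^{t_v}}{t_v!}\le\Big(\frac{2eb_v}{t_v}\Big)^{t_v}e^{-ht_v/2}\le e^{-h^2b/2}\le n^{-2}.$$
Thus $\Psi<1$ initially.

We claim that revealing one choice does not increase $\Psi$ in expectation. Revealing $\xi_i$ changes at most one factor of each product and preserves the mean of that factor.

Now consider a draw at a cache $w$, and fix a term $(v,J)$ in which all windows exist. Let $J'=\{i\in J:w\in B_{vi}\}$. Before the draw is revealed, it contributes the factor $\prod_{i\in J'}(1-z_{wi}/b_w)$ to this term. Afterwards, it contributes the indicator that its result is not in $J'$. The mean of this indicator is
$$1-\sum_{i\in J'}\frac{z_{wi}}{b_w}\le\prod_{i\in J'}\Big(1-\frac{z_{wi}}{b_w}\Big).$$
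The other factors are unchanged, which proves the claim.

We can therefore fix each choice without increasing $\Psi$. At the end, all $p_{vi}$ are 0 or 1 and $\Psi<1$, so $\Psi=0$. Every cache $v$ then repairs fewer than $t_v$ objects, in addition to its $t_v$ draws.

There are polynomially many choices. A draw has at most $|\mathcal C|+1$ outcomes, and an offset produces $O(n)$ distinct sets of marks. Each $p_{vi}$ is an explicit rational number of polynomial length. Finally, $\Psi$ is a sum of elementary symmetric polynomials in these numbers, which dynamic programming evaluates in polynomial time. ∎

## Appendix C. Proof of Theorem 2

### C.1 Label Cover

We use the following form of the PCP theorem [19] and the parallel repetition theorem [20]; see also [16].

*Given $\psi$ and $\epsilon\in(0,1/2]$, one can construct in time $N^{O(\log(1/\epsilon))}$ sets $U$ and $Z$, nonempty neighborhoods $\Gamma(\zeta)\subseteq U$ for $\zeta\in Z$, alphabets $\Sigma,\Sigma'$ with $|\Sigma|\le\epsilon^{-O(1)}$, and maps $\pi_{u\zeta}:\Sigma\to\Sigma'$ for $u\in\Gamma(\zeta)$, with the following properties. If $\psi$ is satisfiable, some labeling $\sigma$ of $U$ by $\Sigma$ and of $Z$ by $\Sigma'$ has $\pi_{u\zeta}(\sigma(u))=\sigma(\zeta)$ for all $\zeta$ and all $u\in\Gamma(\zeta)$. Otherwise, every labeling satisfies this equation with probability at most $\epsilon$, for uniform $\zeta\in Z$ and uniform $u\in\Gamma(\zeta)$.*

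**Lemma 3.** *Let $\psi$ be unsatisfiable, and give each $u\in U$ a list $\mathcal L(u)\subseteq\Sigma$ of size at most $l$. Choose $\zeta$ uniformly, and choose $u,u'\in\Gamma(\zeta)$ independently and uniformly. Then $\pi_{u\zeta}(\mathcal L(u))$ meets $\pi_{u'\zeta}(\mathcal L(u'))$ with probability at most $l^2\epsilon$.*

*Proof.* Label each $u$ by a random member of its list. Label each $\zeta$ by the projection of a random member of the list of a random neighbor $u'$. Make all choices independently, and use arbitrary labels for empty lists. Whenever the two projected lists meet, the equation for $(u,\zeta)$ holds with probability at least $l^{-2}$. Its overall probability is at most $\epsilon$. ∎

### C.2 Parameters

Let $D$ be the smallest power of $8^{12}$ that is at least $\max\{66k,D_0\}$. Here $D_0$ is an absolute constant, large enough for the estimates below. Thus $D=\Theta(k)$. The catalog is the vector space $\mathbb F_8^d$, where $D=8^d$ and $12\mid d$.

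Take a Label Cover instance with $\epsilon=D^{-5}$, and put $L=|\Sigma|=D^{O(1)}$. Let
$$W=\min\{D^{1/6},\lceil6D/c\rceil\},\qquad\text{so that}\qquad 23\le W\le7D/c.$$

The construction proceeds in rounds. A round has a number of steps $\tau$, a map $g$ that splits the catalog into $m$ groups, and an integer $M$. We index the groups by $[m]=\{1,\dots,m\}$.

- **Phase 1** has $2W$ rounds, with $m=8$, $M=4D$, and $\tau=\lceil16D/(cW)\rceil$. Round $q$ uses $g(i)=\langle a_q,i\rangle\in\mathbb F_8$, where $a_1,\dots,a_{2W}$ are pairwise linearly independent. Such vectors exist because $2W\le(D-1)/7$. In this phase,
$$16D/W\le c\tau\le23D/W. \tag{2}$$
- **Phase 2** is present only if $c<6D/W$, in which case $W=D^{1/6}$. It has 12 rounds, with $m=D^{1/12}$, $M=6D/W=6D^{5/6}$, and $\tau=\lceil D^{11/12}/c\rceil$. Split the $d$ coordinates into 12 equal parts. In the $q$-th round of this phase, $g(i)$ is the $q$-th part of $i$.

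In every round, $\tau\le D$, $M\le4D$, and $m\le D^{1/12}$. If Phase 2 is present, then $D/c>D^{1/6}/6\ge D^{1/12}$, so each of its rounds has $m\tau\le2D/c$. Together with (2), this gives
$$\sum_{\text{rounds}}m\tau=O(D/c),\qquad\sum_{\text{rounds}}m=O(D^{1/6}). \tag{3}$$

### C.3 Transcripts, Words, and Lists

Fix a round. A *transcript* is a sequence $S=(S_1,\dots,S_\tau)$ of sets of at most $k$ objects. It represents a sequence of guesses. Object $i$ is *active* in $S$ if $i\notin S_t$ for at least $\tau/2$ values of $t$. At most $2k$ objects are inactive in any transcript.

A *word* is a sequence $\omega=(\omega_1,\dots,\omega_\tau)$ of subsets of $[M]$ of size at most $c$. It represents a caching schedule. In a *random word*, each $\omega_t$ is the set of values of $c$ uniform points of $[M]$, and all $c\tau$ points are independent.

Suppose that some objects $i$ are assigned disjoint *blocks* $K_i\subseteq[M]$. Word $\omega$ *catches* such an object $i$ on $S$ if there is a $t$ with $i\notin S_t$ and $\omega_t\cap K_i\ne\emptyset$.

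In C.5 and C.6 we define relations "$\omega$ *fails* on $S$" with the following property:
$$\text{for every transcript }S,\text{ a random word fails on }S\text{ with probability at most }1/L. \tag{4}$$

**Lemma 4.** *Given a relation satisfying (4), one can choose words $\omega^\sigma$, $\sigma\in\Sigma$, so that every list*
$$\mathcal L(S)=\{\sigma\in\Sigma:\omega^\sigma\text{ fails on }S\}$$
*has size at most $D^2+2$. The choice is deterministic and uses $L\cdot2^{O(D\tau)}$ evaluations of the relation.*

*Proof.* Choose the words one at a time. Track $\sum_S2^{f(S)}$, where $f(S)$ counts the chosen words that fail on $S$. This sum starts at no more than $2^{D\tau}$. By (4), adding a random word multiplies it by at most $1+1/L$ in expectation. Searching the at most $2^{M\tau}$ words finds one that does at least as well. The final sum is at most $e\,2^{D\tau}$, so $f(S)\le D\tau+2$ for every $S$. ∎

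### C.4 The Network

We build a rooted tree of *states*, with one generation per round. States are bookkeeping devices and are not nodes of the network. A state $s$ assigns to each object $i$ a node $\nu_s(i)$, called its *head*. At the root, the head of $i$ is its server $o_i$, which has capacity 0.

**Caches.** Let $s$ be a state at the start of a round. For every $u\in U$, every $t\in[\tau]$, and every partial transcript $(S_1,\dots,S_{t-1})$, create a cache
$$[s,u,S_1,\dots,S_{t-1}]$$
of capacity $c$. The next hop of object $i$ at this cache is $[s,u,S_1,\dots,S_{t'-1}]$, where $t'<t$ is the largest index with $i\notin S_{t'}$. If there is no such index, the next hop is $\nu_s(i)$. This rule depends only on the cache and the object, so routing is name-based.

For a full transcript $S$, let $\nu_{s,u,S}(i)$ be the cache $[s,u,S_1,\dots,S_{t-1}]$ for the largest $t$ with $i\notin S_t$. If there is no such $t$, let it be $\nu_s(i)$. We will use the following fact.

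> **(R)** The route of $i$ from $\nu_{s,u,S}(i)$ consists of the caches $[s,u,S_1,\dots,S_{t-1}]$ with $i\notin S_t$, in decreasing order of $t$, followed by the route of $i$ from $\nu_s(i)$.

**Children.** State $s$ has a failure relation, defined below using only the states from the root to $s$. Lemma 4 gives words $\omega_s^\sigma$ and lists $\mathcal L_s(S)$. Consider a tuple
$$(\zeta;\,u_1,\dots,u_m;\,S^1,\dots,S^m),$$
where $\zeta\in Z$, the $u_j\in\Gamma(\zeta)$ need not be distinct, and the $S^j$ are transcripts. Call object $i$ *idle* if it is inactive in $S^{g(i)}$. The tuple defines a child $s'$ of $s$ exactly when both of the following hold:

- **(C1)** The sets $\pi_{u_j\zeta}(\mathcal L_s(S^j))$, $j\in[m]$, are pairwise disjoint.
- **(C2)** At most $4k$ objects are idle.

The heads of the child are $\nu_{s'}(i)=\nu_{s,u_j,S^j}(i)$, where $j=g(i)$.

Call labels $\sigma_1,\dots,\sigma_m\in\Sigma$ *consistent* for this child if all projections $\pi_{u_j\zeta}(\sigma_j)$ are equal. By (C1), at most one index $j$ then has $\sigma_j\in\mathcal L_s(S^j)$. Call this group *spared*; if there is no such index, call group 1 spared. For every other group $j$, the word $\omega_s^{\sigma_j}$ does not fail on $S^j$.

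**Requests.** At a state that ends Phase 1, an object is *retained* if it was idle in at most $W/2$ of the $2W$ rounds leading to that state. By (C2), this excludes at most $16k$ objects. In Phase 2, an object stops being retained as soon as it is idle. This excludes at most $48k$ more.

A state that ends the last round is *final*. It has at least $D-64k>k$ retained objects. For each final state $s$, create a cache $f_s$ of capacity $c$. Each retained object $i$ is requested at $f_s$ with rate 1, and its next hop there is $\nu_s(i)$. There are no other requests. The edges of the network are the next-hop edges and their reverses.

Call object $i$ *exposed* at state $s$, under a given placement, if no cache on its route from $\nu_s(i)$ stores it.

### C.5 Phase 1

A *profile* is a pair $(A,\ell)$, where $A$ is a set of objects and $\ell$ gives each object a level $\ell_i\in\{0,\dots,W-1\}$. In the satisfiable case, $A$ will contain all exposed objects. Define
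$$\varphi(l)=\frac W{W-l},\qquad\Phi(A,\ell)=\sum_{i\in A}\varphi(\ell_i).$$
Then $1\le\varphi\le W$, and
$$\varphi(l+1)\big(1-\varphi(l)/W\big)=\varphi(l)\qquad\text{for }l\le W-2. \tag{5}$$

Each state $s$ at depth $q\le2W$ carries a family $\mathcal H_s$ of profiles. The root carries the single profile $(\mathcal C,\mathbf 0)$. We maintain
$$|\mathcal H_s|\le L^{8q},\qquad\Phi(A,\ell)\le D\Big(1+\frac q{2W}\Big)\quad\text{for all }(A,\ell)\in\mathcal H_s. \tag{6}$$

**The failure relation.** Let $q<2W$, and assume (6) at $s$. For each profile $(A,\ell)\in\mathcal H_s$, give the objects $i\in A$ consecutive blocks of size $\lceil\varphi(\ell_i)\rceil$, in a fixed order. These fit in $[M]$, since their total size is at most $2\Phi\le4D$.

For a transcript $S$, put $\ell_i^S=\min\{\ell_i+1,W-1\}$ if $i$ is active in $S$, and $\ell_i^S=\ell_i$ otherwise. Say that $\omega$ *fails* on $S$ if, for some $(A,\ell)\in\mathcal H_s$ and some group $j$,
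$$\sum_{\substack{i\in A,\ g(i)=j\\ \omega\text{ does not catch }i\text{ on }S}}\varphi(\ell_i^S)\ >\ \sum_{i\in A,\ g(i)=j}\varphi(\ell_i)+\frac D{16W}. \tag{7}$$

**Lemma 5.** *This relation satisfies (4).*

*Proof.* Fix $S$, a profile, and a group. Let $X$ be the left side of (7) for a random word.

If $\ell_i^S=\ell_i$, object $i$ contributes at most $\varphi(\ell_i)$ to $X$. Otherwise $i$ is active and $\varphi(\ell_i)\le W/2$. At least $c\tau/2$ points then belong to steps with $i\notin S_t$, and each falls in $K_i$ with probability at least $\varphi(\ell_i)/(4D)$. By (2),
$$\Pr[i\text{ is not caught}]\le e^{-c\tau\varphi(\ell_i)/(8D)}\le e^{-2\varphi(\ell_i)/W}\le1-\varphi(\ell_i)/W.$$
The last step uses $e^{-2x}\le1-x$ on $[0,1/2]$. By (5), the expected contribution of $i$ is again at most $\varphi(\ell_i)$. Hence (7) requires $X>\mathbb E X+D/(16W)$.

Moving one point releases at most one object and catches at most one, so it changes $X$ by at most $W$. McDiarmid's inequality [21] and (2) bound the probability of (7) by
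$$\exp\Big(-\frac{2(D/16W)^2}{c\tau W^2}\Big)\le\exp\Big(-\frac D{2944\,W^3}\Big)\le\exp\Big(-\frac{\sqrt D}{2944}\Big).$$
There are at most $8L^{16W}=\exp(O(D^{1/6}\log D))$ pairs of a profile and a group. Since $L=D^{O(1)}$, a union bound gives (4) for $D\ge D_0$. ∎

**Successor profiles.** Take a child $s'$ of $s$, a profile $(A,\ell)\in\mathcal H_s$, and consistent labels $\sigma_1,\dots,\sigma_8$. They determine a *successor* $(A',\ell')$. For an object $i$ with $j=g(i)$:

- $i\in A'$ if and only if $i\in A$ and $\omega_s^{\sigma_j}$ does not catch $i$ on $S^j$;
- $\ell'_i=\ell_i$ if group $j$ is spared, and $\ell'_i=\ell_i^{S^j}$ otherwise.

Let $\mathcal H_{s'}$ consist of all such successors, so that $|\mathcal H_{s'}|\le L^8|\mathcal H_s|$. The contribution of the spared group to $\Phi$ does not increase. For every other group the word does not fail, so its contribution increases by at most $D/(16W)$. This proves (6) at $s'$.

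**Lemma 6.** *Let state $s$ end Phase 1, and let $(A,\ell)\in\mathcal H_s$. Then $A$ contains at most $6D/W$ retained objects.*

*Proof.* Fix a chain of successors leading to $(A,\ell)$, with spared groups $j_1,\dots,j_{2W}$. For a uniformly random object $i$, the events $\langle a_q,i\rangle=j_q$ are pairwise independent and have probability $1/8$. The number of rounds in which $i$ is spared therefore has mean $W/4$ and variance at most $W/4$. By Chebyshev's inequality, at most $4D/W$ objects are spared more than $W/2$ times.

Every other retained object is neither idle nor spared in at least $W$ rounds. Its level is thus $W-1$, where $\varphi=W$. Since $\Phi\le2D$, at most $2D/W$ such objects lie in $A$. ∎

### C.6 Phase 2

In this phase, say that $\omega$ *fails* on $S$ if there are an object $i$ active in $S$ and a point $p\in[M]$ such that $p\notin\omega_t$ whenever $i\notin S_t$. For a random word, this has probability at most
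$$DM(1-1/M)^{c\tau/2}\le DM\exp(-D^{1/12}/12)\le1/L.$$
So (4) holds. A word that does not fail on $S$ catches every active object that has a nonempty block, however the blocks are assigned. This completes the definition of the network.

### C.7 Satisfiable Formulas

Let the labeling $\sigma$ satisfy all equations. For every child of every state, the labels $\sigma(u_1),\dots,\sigma(u_m)$ are consistent.

We define the placement from the root down. Each state $s$ receives a set $A_s$ of objects, which have disjoint blocks if $s$ is not final. Cache $[s,u,S_1,\dots,S_{t-1}]$ stores the objects of $A_s$ whose blocks meet the $t$-th set of the word $\omega_s^{\sigma(u)}$. There are at most $c$ of them. By (R), an object of group $j$ is not exposed at a child if it was not exposed at $s$, or if $\omega_s^{\sigma(u_j)}$ catches it on $S^j$.

In Phase 1, start from the root profile, and pass to each child the successor given by the labels $\sigma(u_j)$. Take $A_s$ and its blocks from the profile of $s$. By induction, $A_s$ contains all objects exposed at $s$. By Lemma 6, at most $6D/W$ retained objects are exposed at the end of the phase. If there is no Phase 2, this number is at most $c$.

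In Phase 2, let $A_s$ be the set of exposed retained objects. It can only shrink along a branch, so it has size at most $M$. Give its members distinct singleton blocks. A member that is still retained at a child was not idle, so it is caught unless its group is spared. After the 12 rounds, all exposed retained objects therefore agree in all 12 parts of their coordinates. So there is at most one.

In either case, $f_s$ can store all retained objects that are exposed at the final state $s$. Then no request reaches a server.

### C.8 Unsatisfiable Formulas

Fix a placement with at most $k$ objects in each cache. All objects are exposed at the root. We show that if all objects are exposed at a state $s$ that is not final, then $s$ has a child at which all are exposed.

For each $u\in U$, define a transcript $S(u)$ recursively: $S_t(u)$ is the content of the cache $[s,u,S_1(u),\dots,S_{t-1}(u)]$. By (R), no cache on the route of an object $i$ from $\nu_{s,u,S(u)}(i)$ stores $i$.

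Choose $\zeta$ uniformly, choose $u_1,\dots,u_m\in\Gamma(\zeta)$ independently and uniformly, and set $S^j=S(u_j)$. By Lemmas 3 and 4, condition (C1) is violated with probability at most
$$m^2(D^2+2)^2D^{-5}<1/2.$$
Given $\zeta$, every $u_j$ has the same distribution. The expected number of idle objects therefore equals the expected number of objects inactive in $S(u_1)$, which is at most $2k$. By Markov's inequality, (C2) is violated with probability at most $1/2$. Some outcome satisfies both conditions and gives the required child.

Hence all objects are exposed at some final state $s$. More than $k$ of them are requested at $f_s$, which stores at most $k$. So some request reaches a server.

### C.9 Size and Path Lengths

A state has at most $|Z||U|^m2^{mD\tau}$ children and at most $|U|\tau2^{D\tau}$ caches, and $|U|,|Z|\le N^{O(\log D)}$. By (3), the total number of states and caches is at most
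$$2^{O(D^2/c)}N^{O(D^{1/6}\log D)}\le2^{O(k^2/c)}N^{O(k^{1/5})}.$$
By (6) and Lemma 4, the profiles, words, and lists can be computed within a bound of the same form.

Finally, place the servers in layer 0. Place a cache of step $t$ in layer $t+T'$, where $T'$ is the total number of steps in earlier rounds. Place the caches $f_s$ one layer after the last step. Layers strictly decrease along every path, so paths are simple.

Subdivide each edge that skips layers, using nodes of capacity 0. This increases the size by a factor $D^{O(1)}$ and affects nothing above. Every edge now joins consecutive layers, so every request follows a minimum-hop path. ∎

## Appendix D. Proof of Corollary 1

In the network of Theorem 2, give service rate $1/\beta$ to the edges leaving servers, and rate $|\mathcal R|+1$ to all other edges. If $\psi$ is satisfiable, then $\boldsymbol\lambda\in\Lambda$. Otherwise, every placement with at most $k$ objects per cache has a load of at least $\beta$.

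For $k=\lfloor\alpha c\rfloor$, we can therefore decide $\psi$ by running an $(\alpha,\beta)$-stabilizing algorithm for its polynomial time bound and testing whether its output satisfies (1).

If $\alpha$ and $c$ are constant, the reduction takes polynomial time. The case $\alpha=\beta=1$ shows that membership in $\Lambda$ is NP-hard, and a stable placement is a certificate of membership. This proves part 1.

For part 2, write the bound of Theorem 2 as $2^{Kk^2/c}N^{Kk^{1/5}}$, and choose $\gamma\le1$ with $K\gamma^2\le1/2$. Given $\psi$, set
$$n=2^{\lceil\log N\rceil^2},\qquad c=c(n),\qquad k=\lfloor\gamma\sqrt{c\log n}\rfloor.$$
For large $N$ we have $c\le k\le\log n$. The network then has at most $n^{1/2}\,2^{K(\log n)^{0.7}}\le n$ nodes. Pad it to exactly $n$ nodes with isolated nodes of capacity 0. The assumed algorithm decides $\psi$ in time $n^{O(1)}=N^{O(\log N)}$. ∎

## Appendix E. Proofs for Section VI

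**Proof of Theorem 3, part 1.** Choose a rational $\beta'\in(1,\beta)$ with $\theta=1-1/\beta'>1/\alpha$, and a rational $\eta\in(0,1]$ with $1+\eta\le\alpha\theta$. Apply Lemma 1.

For each object $i$, draw an independent uniform $\xi_i\in[0,1)$, and store $i$ at $v$ if $I_{vi}$ meets $\xi_i+\mathbb Z$. The intervals of a heavy prefix cover a half-open interval of length at least 1, so the prefix is hit.

The number of objects at cache $v$ is a sum of independent Bernoulli variables with total mean at most $b_v$. By the Chernoff bound, it exceeds $(1+\eta)b_v\le\alpha c_v$ with probability at most $e^{-\eta^2b_v/3}$. This is less than $1/n$ if $c\ge3\eta^{-2}\log n$. Each offset has $O(n)$ distinct outcomes, so the usual exponential estimator [15] fixes the offsets in deterministic polynomial time. ∎

**Proof of Theorem 3, part 2.** We use the following theorem of Guruswami and Lee [22]. *For fixed $Q,\kappa\ge2$ and $\epsilon>0$, it is NP-hard to distinguish two kinds of $Q\kappa$-uniform hypergraphs: those with a $\kappa$-coloring in which every hyperedge has at least $Q-1$ vertices of each color, and those in which every set of at least an $\epsilon$ fraction of the vertices contains a hyperedge.*

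Choose integers $j,\kappa$ with $1-1/\beta<j/\kappa<1/\alpha$. Put
$$\epsilon=1-\alpha j/\kappa,\qquad\mu=Q\kappa-j(Q-1)+1.$$
As $Q$ grows, $\mu/(Q\kappa)$ tends to $1-j/\kappa<1/\beta$. Fix $Q$ so that $Q\kappa/\mu\ge\beta$.

Given a hypergraph on $n_0$ vertices, take its vertices as the objects. There is a single cache $v_0$, of capacity $c=\lfloor jn_0/\kappa\rfloor$. Each hyperedge $f$ has two nodes $a_f,b_f$, and edge $(b_f,a_f)$ has service rate $\mu$. Object $i$ has one request, of rate 1. Its path starts at $v_0$, passes through $a_f,b_f$ for each $f\ni i$ in turn, and ends at a server. All other edges have rate $n_0+1$. Routing is name-based, since each object has one path. Also $n=n_0^{O(1)}$, so $c\ge n^\delta$ for a constant $\delta>0$ and all large $n_0$.

In the first case, store the $j$ smallest color classes. Every edge $(b_f,a_f)$ then carries traffic at most $\mu-1$, so the network is stable. In the second case, a cache of size $\alpha c$ omits at least $\epsilon n_0$ objects. These contain a hyperedge, whose edge has load $Q\kappa/\mu\ge\beta$. ∎

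**Proof of Proposition 1.** For the upper bound, apply Lemma 1 and run only Step 1 of Algorithm 1, with $h=\lceil\log(2n|\mathcal R|)\rceil$. There are at most $n|\mathcal R|$ heavy prefixes, and each is missed with probability at most $e^{-h}$. The expected number missed is below 1, so the method of conditional expectations finds draws that miss none.

For the lower bound, we use the hardness of set cover [23]. For some constant $\gamma_0>0$, given a set system of size $N_0$ and an integer $K$, it is NP-hard to distinguish whether $K$ sets cover all elements or every cover needs more than $\gamma_0K\log N_0$ sets.

Index the sets by $\mathbb Z_t$. Create $t$ caches of capacity $K$ and $t$ objects, both indexed by $\mathbb Z_t$, and one server, all on a complete graph. For each object $i$ and element $a$, create a request of rate 1. Its path visits the caches $i+j$ for which set $j$ contains $a$, and then the server. Use the service rates of Appendix D.

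If $J$ is a cover of size at most $K$, store object $i$ at the caches $i+J$. This uses $|J|$ slots per cache, and no request reaches the server. Conversely, under (1) no request reaches the server, and some object has at most $\alpha K$ copies. Its locations give a cover of size at most $\alpha K$. Since $\log(n|\mathcal R|)=O(\log N_0)$, the bound follows. ∎
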